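# Three projection-free methods for pseudo-monotone variational inequalities with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Gibali and Qin gave strongly convergent methods for selecting a common solution of a Lipschitz pseudo-monotone variational inequality and a demi-contractive fixed point problem in a real Hilbert space. Their methods project onto the feasible set once per iteration. Under their assumptions on the mappings, which include sequential weak continuity and demiclosedness, we prove the same conclusion without this projection. It is replaced by one linear minimization if the set is bounded, by one subgradient cut if the constraint satisfies a Hölder error bound with unknown constants, or by one call to a separation oracle if the set has nonempty interior. There is no inner loop or line search. The step sizes stay between two positive bounds, and their increments need not be summable. For the first method with summable increments we also obtain residual rates. Finally, we show that in infinite dimensions the values of the constraint function alone do not suffice for any deterministic method.

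*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, fixed point, projection-free method, hybrid steepest descent method, pseudo-monotone mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A,U,G:\mathcal H\to\mathcal H$. We write $\mathrm{VI}(C,A)$ for the solution set of the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C, \tag{VI}$$

and $\mathrm F(U)$ for the fixed point set of $U$. With $S:=\mathrm F(U)\cap\mathrm{VI}(C,A)$, we study the bilevel problem

$$\text{find } p\in S \text{ such that } \langle Gp,x-p\rangle\ge0,\quad\forall x\in S. \tag{VI-VIFPP}$$

Tan, Gibali and Qin [26, Theorems 3.5, 3.7 and 3.9] proved strong convergence of three self-adaptive methods for this problem. They assume that $A$ is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous on $C$, that $U$ is demi-contractive with $I-U$ demiclosed at zero, that $G$ is strongly monotone and Lipschitz continuous, and that $S\neq\emptyset$.

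Each of their iterations evaluates the metric projection $P_C$. For a general set $C$ this is an optimization problem in itself, and [26] names methods without projections as a natural next step. We ask which cheaper operations on $C$ can take the place of $P_C$.

### 1.1. Relation with previous work

Suppose first that $C=\{x:c(x)\le0\}$ with $c$ convex. Fukushima [12] replaced $C$ by a subgradient half-space, for strongly monotone $A$ and vanishing step sizes. The subgradient extragradient method of Censor, Gibali and Reich [6] replaces one of two projections by a half-space projection, and these authors also proposed replacing both [7]. Methods of the latter type converge weakly [5, 16] or strongly [1] for monotone $A$, provided that $c$ has a Lipschitz gradient and $\|Ax\|\le M\|\nabla c(x)\|$ on the boundary of $C$. Example 4.1 shows what goes wrong when $c$ is nonsmooth.

For nonsmooth $c$, Konnov [19] uses an inner procedure in finite dimensions. Bello Cruz and Iusem [4] use an inner feasibility loop and obtain weak convergence of averages for monotone $A$. Regularization and penalty methods [2] also rest on monotonicity. The recent method of Díaz Millán [9] converges strongly and admits set-valued monotone operators, which we do not treat. However, it needs a known Slater point and an oracle that approximately maximizes the Minty gap over $C$. Its variant with a single forward step is presented there as a heuristic.

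Suppose next that linear functions can be minimized over $C$. In finite dimensions, Díaz Millán, Ferreira and Ugon [10] approximate the projections of the extragradient method by inner Frank–Wolfe loops. Hough [17] shows that Frank–Wolfe iterates with vanishing steps approach the solution set when $A$ is smooth and monotone.

An inner loop can compute $P_C$ so accurately that the errors do no harm. We show that no such loop is needed. Under the assumptions of [26] on $A$, $U$ and $G$, strong convergence holds with just one of the following operations per iteration:

1. a linear minimization over $C$, if $C$ is bounded (Theorem 3.4);
2. an evaluation of $c$ and of one subgradient, if $c$ is Lipschitz on bounded sets and satisfies a Hölder error bound there, with constants and exponents that need not be known (Theorem 3.7 and Remark 3.8);
3. a call to a separation oracle, if $C$ has an interior point, which need not be known (Theorem 3.9).

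We are not aware of earlier results of this kind for pseudo-monotone $A$, even when $U=I$. We also replace the summability of the step size increments in [21, 26] by convergence to zero, together with a fixed upper bound on the step sizes. Step sizes that can grow repeatedly are already known for other methods, which use exact projections or proximal maps [22, 24].

Our building blocks are known. We use He's projection and contraction step [15] and Yamada's hybrid steepest descent step [28], arranged as in [26, Algorithm 3]. The error term in the separating half-space follows Solodov and Svaiter [25]. The auxiliary updates are a Frank–Wolfe step [11], the aggregation of cuts of Haugazeau [14] and Kiwiel [18], and cuts with a margin as in [8]. The new part is the proof that one auxiliary update per iteration suffices. After finitely many iterations, an inaccurate auxiliary point never moves the iterate away from the solution. When the iterates nearly stand still, the auxiliary point catches up with the projection.

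Section 2 collects tools, and Section 3 contains the methods and their analysis. Section 4 shows the limits of removing the projection.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $t_+=\max\{t,0\}$, $d_C$ for the distance to $C$, and $B(x,r)$ for a closed ball.

A mapping $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A mapping $U$ is *$\rho$-demi-contractive*, where $0\le\rho<1$, if
$$\|Ux-z\|^2\le\|x-z\|^2+\rho\|x-Ux\|^2,\quad\forall x\in\mathcal H,\ z\in\mathrm F(U).$$
The mapping $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in \mathrm F(U)$.

The projection satisfies
$$\langle t-P_Ct,x-P_Ct\rangle\le0,\quad\forall t\in\mathcal H,\ x\in C. \tag{2.1}$$
For all $t,y\in\mathcal H$ we have $\|y-P_Ct\|^2=\langle t-y,P_Ct-y\rangle+\langle t-P_Ct,y-P_Ct\rangle$. Applying (2.1) with $x=P_Cy$ gives
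$$\|y-P_Ct\|^2\le\langle t-y,P_Ct-y\rangle+d_C(t)\,d_C(y). \tag{2.2}$$
We also recall from [3] that $\nabla d_C^2=2(I-P_C)$, and that the projection onto an intersection of two half-spaces has a closed form.

**Lemma 2.1** ([27]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_k\zeta_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\limsup\zeta_k\le0$. Then $a_k\to0$.*

The next lemma is standard; compare [26, Lemma 3.4].

**Lemma 2.2.** *Let $A$ be Lipschitz continuous and pseudo-monotone on $\mathcal H$, and either monotone or sequentially weakly continuous on $C$. Let $\{\lambda_j\}$ lie in a compact subset of $(0,\infty)$. If $x_j\rightharpoonup w$ and $x_j-P_C(x_j-\lambda_jAx_j)\to0$, then $w\in\mathrm{VI}(C,A)$.*

*Proof.* Put $v_j=P_C(x_j-\lambda_jAx_j)$, so that $v_j\rightharpoonup w\in C$. We may assume $Aw\ne0$. Fix $x\in C$. By (2.1) and Lipschitz continuity, $\liminf\langle Av_j,x-v_j\rangle\ge0$. If $A$ is monotone, this gives $\langle Ax,x-w\rangle\ge0$.

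In the other case $Av_j\rightharpoonup Aw$. For $\varepsilon>0$ and $x^\varepsilon=x+\varepsilon Aw$ we then have $\langle Av_j,x^\varepsilon-v_j\rangle>0$ for large $j$, and hence $\langle Ax^\varepsilon,x^\varepsilon-v_j\rangle\ge0$. Letting $j\to\infty$ and then $\varepsilon\to0$ again gives $\langle Ax,x-w\rangle\ge0$.

Finally, replace $x$ by $w+\varepsilon(x-w)$, divide by $\varepsilon$ and let $\varepsilon\to0$. □

## 3. Main results

We assume the following conditions.

- **(C1)** $A$ is pseudo-monotone and $L$-Lipschitz continuous on $\mathcal H$. It is either monotone or sequentially weakly continuous on $C$.
- **(C2)** $U$ is $\rho$-demi-contractive and $I-U$ is demiclosed at zero.
- **(C3)** $S\ne\emptyset$.
- **(C4)** $G$ is $\eta$-strongly monotone and $L_G$-Lipschitz continuous.
- **(C5)** $\xi_n\ge0$ and $\xi_n\to0$; $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$; and $\{\gamma_n\}$ lies in a compact subset of $(0,1-\rho)$.

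Each condition is implied by its counterpart in [26]. The set $S$ is closed and convex, so (VI-VIFPP) has a unique solution $p$. Below, $M$ denotes a positive constant that is independent of the running indices and may change from line to line.

Fix positive integers $m_n$ such that
$$m_n\le m_{n+1}\le m_n+1,\qquad m_n\to\infty,\qquad m_n^2(\theta_n+\xi_n)\to0. \tag{3.1}$$
One choice is $m_n=\min_{j\ge1}\{\lceil(\theta_j+\xi_j)^{-1/3}\rceil+(n-j)_+\}$. If $\theta_n=\xi_n=1/(n+1)$, one may take $m_n=\lceil n^{1/3}\rceil$.

Define the *window* $J(n)=\{n,\dots,n+m_n-1\}$. By (3.1),
$$m_n\le m_j\le2m_n\ \ (n\le j\le n+m_n),\qquad m_n\sum_{j\in J(n)}(\theta_j+\xi_j)\to0. \tag{3.2}$$

### 3.1. The common scheme

The three algorithms differ only in Step 1 of the following scheme.

---

**Common scheme**

**Initialization:** Take $x_1\in\mathcal H$, $0<\lambda_1\le\Lambda<\infty$, $\sigma\in(0,1)$, $\phi\in(0,2)$ and $\mu>0$.

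**Step 1.** Put $t_n=x_n-\lambda_nAx_n$. Produce a point $y_n\in\mathcal H$ and a *slack* $e_n\in[0,\infty]$.

**Step 2.** Compute
$$\begin{cases}
d_n=t_n-y_n+\lambda_nAy_n,\\
\delta_n=\big(\langle x_n-y_n,d_n\rangle-e_n\big)_+/\|d_n\|^2,\\
z_n=x_n-\phi\delta_nd_n,\\
q_n=z_n-\mu\theta_nGz_n,\\
x_{n+1}=(1-\gamma_n)q_n+\gamma_nUq_n,
\end{cases}$$
where $\delta_n=0$ if $d_n=0$ or $e_n=\infty$.

**Step 3.** Omitting the first entry if $Ax_n=Ay_n$, set
$$\lambda_{n+1}=\min\Big\{\frac{\sigma\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\xi_n,\ \Lambda\Big\}.$$

---

We use the abbreviations
$$r_n=\|x_n-y_n\|,\quad s_n=\|x_n-z_n\|,\quad u_n=\|q_n-Uq_n\|,$$
$$\Delta_n=\|t_{n+1}-t_n\|,\quad \Psi_n=\|t_n-y_n\|^2.$$
Put $\sigma'=(1+\sigma)/2$. Call $n$ *regular* if $\lambda_n\|Ax_n-Ay_n\|\le\sigma'r_n$, and *irregular* otherwise.

**Lemma 3.1.** *Assume (C1).*

1. *For all $n$, $\lambda_*:=\min\{\lambda_1,\sigma/L\}\le\lambda_n\le\Lambda$.*
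2. *For every finite interval $J$ of indices, both $\sum_{n\in J}|\lambda_{n+1}-\lambda_n|$ and the number of irregular indices in $J$ are at most $M(1+\sum_{n\in J}\xi_n)$.*
3. *If $n$ is regular, then $\|d_n\|\le2r_n$ and*
$$(1-\sigma')r_n^2\le\langle x_n-y_n,d_n\rangle\le e_n+2s_nr_n/\phi. \tag{3.3}$$

*Proof.* Part 1 follows by induction.

The increases of $\lambda_n$ over $J$ total at most $\sum_J\xi_n$, so its variation is at most $\Lambda+2\sum_J\xi_n$. At an irregular index, $\lambda_{n+1}\le(\sigma/\sigma')\lambda_n$, which is a decrease of at least $(1-\sigma/\sigma')\lambda_*$. This proves part 2.

At a regular index, $\|d_n-(x_n-y_n)\|\le\sigma'r_n$. This gives the bound on $\|d_n\|$ and the first inequality of (3.3). The second follows from
$$\langle x_n-y_n,d_n\rangle\le e_n+\delta_n\|d_n\|^2=e_n+s_n\|d_n\|/\phi.\qquad\square$$

We require two properties of Step 1.

- **(R1)** For all large $n$, $\langle d_n,y_n-p\rangle\ge-e_n$.
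- **(R2)** Suppose that $\{t_n\}$ is bounded, $n_i\to\infty$ and $\sup_i\sum_{n\in J(n_i)}\Delta_n<\infty$. Then any sets $J_i'\subset J(n_i)$ with $|J_i'|\ge m_{n_i}/2$ contain indices $j_i\in J_i'$ such that $e_{j_i}\to0$ and $y_{j_i}-P_Ct_{j_i}\to0$.

Property (R2) asks for accuracy only at selected indices, and it prescribes no rate.

**Theorem 3.2.** *Assume (C1)–(C5), (R1) and (R2). Then the sequence $\{x_n\}$ generated by the common scheme converges to $p$ in norm.*

*Proof.* Put $a_n=\|x_n-p\|^2$, $\tau=\mu\eta/2$ and $b_n=(2\mu/\tau)\langle Gp,p-q_n\rangle$. We proceed through three claims.

**Claim 1.** *The sequences $\{x_n\},\{z_n\},\{q_n\},\{t_n\}$ are bounded, and there is $c_0>0$ such that, for all large $n$,*
$$a_{n+1}\le(1-\tau\theta_n)a_n+\tau\theta_nb_n-c_0(s_n^2+u_n^2). \tag{3.4}$$

Let $n$ be large. If $\delta_n>0$, then (R1) gives
$$\langle d_n,x_n-p\rangle\ge\langle d_n,x_n-y_n\rangle-e_n=\delta_n\|d_n\|^2.$$
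Hence
$$\|z_n-p\|^2\le a_n-\frac{2-\phi}{\phi}s_n^2, \tag{3.5}$$
and this also holds if $\delta_n=0$. By (C2),
$$\begin{aligned}
a_{n+1}&=(1-\gamma_n)\|q_n-p\|^2+\gamma_n\|Uq_n-p\|^2-\gamma_n(1-\gamma_n)u_n^2\\
&\le\|q_n-p\|^2-\gamma_n(1-\rho-\gamma_n)u_n^2.
\end{aligned} \tag{3.6}$$

Once $\mu\theta_nL_G^2\le\eta$, the mapping $I-\mu\theta_nG$ has Lipschitz constant at most
$$(1-2\mu\eta\theta_n+\mu^2\theta_n^2L_G^2)^{1/2}\le1-\tau\theta_n.$$
Write $q_n-p=(I-\mu\theta_nG)z_n-(I-\mu\theta_nG)p-\mu\theta_nGp$. Then (3.5) and (3.6) give
$$\|x_{n+1}-p\|\le\|q_n-p\|\le(1-\tau\theta_n)\|x_n-p\|+\mu\theta_n\|Gp\|\le\max\{\|x_n-p\|,\mu\|Gp\|/\tau\}.$$
Boundedness follows. The same decomposition and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give
$$\|q_n-p\|^2\le(1-\tau\theta_n)\|z_n-p\|^2+\tau\theta_nb_n. \tag{3.7}$$
Now (3.5)–(3.7) yield (3.4).

Boundedness and the definition of the scheme also give
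$$\begin{gathered}
\|q_n-x_n\|+\|x_{n+1}-x_n\|\le M(s_n+u_n+\theta_n),\\
\Delta_n\le M(s_n+u_n+\theta_n+|\lambda_{n+1}-\lambda_n|).
\end{gathered} \tag{3.8}$$

**Claim 2.** *If $n_i\to\infty$ and $\sum_{J(n_i)}(s_n^2+u_n^2)\le M\sum_{J(n_i)}\theta_n$, then $\limsup_i\max_{n\in J(n_i)}b_n\le0$.*

Pass to a subsequence along which this upper limit is a limit. By the Cauchy–Schwarz inequality and (3.2),
$$\sum_{J(n_i)}(s_n+u_n+\theta_n)\le M\Big(m_{n_i}\sum_{J(n_i)}\theta_n\Big)^{1/2}+\sum_{J(n_i)}\theta_n\to0. \tag{3.9}$$
By (3.2), (3.8) and Lemma 3.1, the sums $\sum_{J(n_i)}\Delta_n$ are bounded, and so is the number of irregular indices in $J(n_i)$. For large $i$ we may therefore apply (R2) to the sets of regular indices. We obtain regular $j_i\in J(n_i)$ with $e_{j_i}\to0$ and $y_{j_i}-P_Ct_{j_i}\to0$.

Since $s_{j_i}\to0$, inequality (3.3) gives $r_{j_i}\to0$. Thus $x_{j_i}-P_Ct_{j_i}\to0$. Passing to a further subsequence, let $x_{j_i}\rightharpoonup w$. Lemma 2.2 gives $w\in\mathrm{VI}(C,A)$.

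By (3.8) and (3.9), $\max_{n\in J(n_i)}\|q_n-x_{j_i}\|\to0$. In particular $q_{j_i}\rightharpoonup w$. Since $u_{j_i}\to0$, we get $w\in\mathrm F(U)$. Therefore $w\in S$ and
$$\max_{n\in J(n_i)}b_n\to(2\mu/\tau)\langle Gp,p-w\rangle\le0.$$

**Claim 3.** *$a_n\to0$.*

Take $N_1$ large and put $N_{k+1}=N_k+m_{N_k}$. With sums, products and maxima taken over $n\in J(N_k)$, let
$$\vartheta_k=\sum\theta_n,\quad \alpha_k=1-\prod(1-\tau\theta_n),\quad B_k=\max b_n,\quad D_k=\sum(s_n^2+u_n^2).$$
We have $1-\exp(-\tau\vartheta_k)\le\alpha_k\le\tau\vartheta_k$, $\vartheta_k\to0$ and $\sum\vartheta_k=\infty$. Hence $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Iterating (3.4) through the window gives
$$a_{N_{k+1}}\le(1-\alpha_k)a_{N_k}+\alpha_k\zeta_k,\qquad \zeta_k:=B_k-c_0(1-\alpha_k)D_k/\alpha_k.$$

Suppose that $\zeta_k\ge\zeta>0$ along a subsequence. Since $\{B_k\}$ is bounded, $D_k\le M\vartheta_k$ along it. Claim 2 then contradicts $B_k\ge\zeta$. So $\limsup\zeta_k\le0$, and $a_{N_k}\to0$ by Lemma 2.1.

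Finally, (3.4) gives $a_n\le a_{N_k}+M\vartheta_k$ for $n\in J(N_k)$. Hence $a_n\to0$. □

**Remark 3.3.** The choice $y_n=P_Ct_n$, $e_n=0$ satisfies (R1), by (2.1) and pseudo-monotonicity, and it trivially satisfies (R2). If $\sum\xi_n<\infty$ and $\Lambda=\lambda_1+\sum\xi_n$, then the bound $\Lambda$ has no effect. By Lemma 3.1, the positive part in $\delta_n$ has no effect for large $n$ either. A tail of [26, Algorithm 3] is thus a run of the common scheme, so Theorem 3.2 contains [26, Theorem 3.9].

### 3.2. First algorithm

Here $C$ is bounded and is accessed only through linear minimization.

---

**Algorithm 1.** Take $y_1\in C$. Run the common scheme with the following Step 1:
$$\begin{cases}
v_n\in\arg\min_{v\in C}\langle y_n-t_n,v\rangle,\\
g_n=\langle t_n-y_n,v_n-y_n\rangle,\qquad e_n=2g_n,\\
y_{n+1}=y_n+\beta_n(v_n-y_n),
\end{cases}$$
where $\beta_n=\min\{1,g_n/\|v_n-y_n\|^2\}$, and $\beta_n=1$ if $v_n=y_n$.

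---

This algorithm does not use the sequence $\{m_n\}$.

**Theorem 3.4.** *Assume (C1)–(C5), and let $C$ be bounded. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges to $p$ in norm.*

*Proof.* By induction, $y_n\in C$ and $g_n\ge0$. Pseudo-monotonicity gives $\langle Ay_n,y_n-p\rangle\ge0$. The choice of $v_n$ gives $\langle t_n-y_n,x-y_n\rangle\le g_n$ for all $x\in C$. Taking $x=p$, and then $x=P_Ct_n$ together with (2.2), we get
$$\langle d_n,y_n-p\rangle\ge-g_n,\qquad\|y_n-P_Ct_n\|^2\le g_n. \tag{3.10}$$
This proves (R1).

Since $\beta_n\|v_n-y_n\|^2\le g_n$, expanding the square gives
$$\|t_n-y_{n+1}\|^2\le\Psi_n-\beta_ng_n. \tag{3.11}$$
Assume the hypotheses of (R2). Then $\{g_n\}$ and $\{\Psi_n\}$ are bounded. As $C$ is bounded, $g_n^2\le M\beta_ng_n$. By (3.11),
$$\beta_ng_n\le\Psi_n-\Psi_{n+1}+M\Delta_n.$$
Summation gives $\sum_{J(n_i)}g_n^2\le M$, so $\min_{n\in J_i'}g_n\to0$. With (3.10), this proves (R2), and Theorem 3.2 applies. □

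We next estimate the residual
$$R_n=\|x_n-P_C(x_n-\lambda_nAx_n)\|+\|q_n-Uq_n\|.$$
Call $C$ *strongly convex* if there is $\alpha>0$ such that $\langle w,v-y\rangle\ge\alpha\|w\|\|v-y\|^2$ whenever $y\in C$ and $v$ maximizes $\langle w,\cdot\rangle$ on $C$. Such sets are known to speed up Frank–Wolfe steps [20].

**Theorem 3.5.** *In the setting of Theorem 3.4, let $\sum\xi_n<\infty$ and put $\Theta_N=1+\sum_{n\le N}\theta_n$. Then*
$$\min_{n\le N}R_n\le M(\Theta_N/N)^{\nu}$$
*with $\nu=1/6$. One may take $\nu=1/4$ if $U=I$, and $\nu=1/2$ if $C$ is strongly convex and $Ap\ne0$.*

*Proof.* By Lemma 3.1, $\sum|\lambda_{n+1}-\lambda_n|<\infty$ and all large $n$ are regular. All sums below run over $n\le N$. Finitely many initial terms are absorbed into $M\Theta_N$, so we consider only large $n$.

Put $\pi_n=\langle x_n-y_n,d_n\rangle$. If $\delta_n>0$, then $\delta_n\|d_n\|^2=\pi_n-2g_n$, and (3.10) gives $\langle d_n,x_n-p\rangle\ge\pi_n-g_n$. Therefore
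$$a_n-\|z_n-p\|^2\ge\phi\delta_n\big[(2-\phi)(\pi_n-2g_n)+2g_n\big]\ge\min\{1,2-\phi\}\,\phi\delta_n\pi_n\ge s_nr_n/M.$$
The last step uses $\phi\delta_n\ge s_n/(2r_n)$ and (3.3). The resulting bound is trivial if $\delta_n=0$. Combining it with (3.6) and (3.7) and summing, we get
$$\sum(s_nr_n+u_n^2)\le M\Theta_N. \tag{3.12}$$
By (3.3) and (3.10), $R_n^2\le M(g_n+s_nr_n+u_n^2)$. With $\Gamma_N=\sum g_n$, it follows that
$$\sum R_n^2\le M(\Gamma_N+\Theta_N). \tag{3.13}$$

To bound $\Gamma_N$, let $F(t,y)=\|t-y\|^2-d_C(t)^2$ and $\Phi_n=F(t_n,y_n)$. For $y\in C$, (2.1) gives $F(t,y)\ge\|y-P_Ct\|^2$. Also
$$\Phi_n\le2\langle t_n-y_n,P_Ct_n-y_n\rangle\le2g_n.$$
By (3.11),
$$\|y_{n+1}-P_Ct_n\|^2\le F(t_n,y_{n+1})\le\Phi_n-\beta_ng_n\le2g_n.$$
The gradient $\nabla_tF(t,y)=2(P_Ct-y)$ is 2-Lipschitz in $t$. Hence
$$0\le\Phi_{n+1}\le\Phi_n-\beta_ng_n+2\sqrt{2g_n}\,\Delta_n+\Delta_n^2.$$

If $s_n>0$, then $2g_n<\pi_n\le2r_n^2$ and $s_n\le\phi\pi_n/\|d_n\|\le2r_n$. So $s_n\sqrt{g_n}+s_n^2\le3s_nr_n$ in all cases. Summing the last display and using (3.8), (3.12) and the boundedness of $\{g_n\}$, we obtain
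$$\sum\beta_ng_n\le M\Big(\Theta_N+\sum u_n\sqrt{g_n}\Big)\le M\big(\Theta_N+\sqrt{\Theta_N\Gamma_N}\big). \tag{3.14}$$

We have $\Gamma_N^2/N\le\sum g_n^2\le M\sum\beta_ng_n$ and $\Theta_N\le2N$. Thus (3.14) gives $\Gamma_N\le MN^{2/3}\Theta_N^{1/3}$. If $U=I$, then $u_n=0$, and the first inequality of (3.14) gives $\Gamma_N\le M(N\Theta_N)^{1/2}$.

Finally, let $C$ be strongly convex and $Ap\ne0$. Since $y_n\in C$ and $x_n\to p$, for large $n$ we have
$$\|t_n-y_n\|\ge\frac{\langle Ap,p-t_n\rangle}{\|Ap\|}\ge\frac{\lambda_*\|Ap\|}{2}.$$
Strong convexity then bounds $\beta_n$ away from zero, and (3.14) gives $\Gamma_N\le M\Theta_N$.

In each of the three cases, dividing (3.13) by $N$ completes the proof. □

### 3.3. Second algorithm

Let $C=\{x:c(x)\le0\}$, where $c:\mathcal H\to\mathbb R$ is convex and Lipschitz on bounded sets. Fix a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We assume the following error bound.

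- **(E)** For every bounded set $B$ there is a constant $M_B$ such that $d_C(x)\le M_B\,\omega(c(x)_+)$ for all $x\in B$.

The algorithm uses $\omega$ but not the constants $M_B$. Here and in Section 3.4, put
$$T_n=\{x:\langle t_n-y_n,x-y_n\rangle\le0\}.$$

---

**Algorithm 2.** Take $K_1=\mathcal H$ and positive numbers $\kappa_n\to\infty$ with $\kappa_n\omega(m_n^{-1/3})\to0$. Run the common scheme with the following Step 1:
$$\begin{cases}
y_n=P_{K_n}t_n,\qquad w_n\in\partial c(y_n),\\
e_n=\kappa_n(1+\|y_n\|)^2\,\omega(c(y_n)_+),\\
K_{n+1}=T_n\cap\{x:c(y_n)+\langle w_n,x-y_n\rangle\le0\}.
\end{cases}$$

---

Each $K_n$ is an intersection of at most two half-spaces, so $y_n$ is explicit. The point $y_n$ need not be feasible, and the next lemma controls the resulting error.

**Lemma 3.6.** *Assume (C1)–(C4) and (E). There is a constant $M$ such that*
$$\langle Ay,y-p\rangle\ge-M(1+\|y\|)^2\,\omega(c(y)_+),\quad\forall y\in\mathcal H.$$

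*Proof.* Let $h=\langle Ap,p-y\rangle$. If $h\le0$, pseudo-monotonicity gives the claim. So assume $h>0$, which implies $Ap\ne0$.

Put $\ell=\max\{1,\|y-p\|\}$ and $x=p+(y-p)/\ell\in B(p,1)$. By convexity, $c(x)_+\le c(y)_+$. Since $\langle Ap,p-P_Cx\rangle\le0$, condition (E) on $B(p,1)$ gives
$$h=\ell\langle Ap,p-x\rangle\le\ell\|Ap\|d_C(x)\le M(1+\|y\|)\,\omega(c(y)_+).$$

The point $y'=y+hAp/\|Ap\|^2$ is the projection of $y$ onto $\{v:\langle Ap,v-p\rangle\ge0\}$. Hence $\|y'-p\|\le\|y-p\|$, and $\langle Ay',y'-p\rangle\ge0$ by pseudo-monotonicity. Therefore
$$\langle Ay,y-p\rangle\ge\langle Ay-Ay',y'-p\rangle+\langle Ay,y-y'\rangle\ge-\frac{h}{\|Ap\|}\big(L\|y-p\|+\|Ay\|\big).$$
The last bracket is at most $M(1+\|y\|)$. □

**Theorem 3.7.** *Assume (C1)–(C5). Let $C=\{c\le0\}$, where $c$ is convex, Lipschitz on bounded sets and satisfies (E). Then the sequence $\{x_n\}$ generated by Algorithm 2 converges to $p$ in norm.*

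*Proof.* By (2.1), $K_n\subset T_n$. Induction and the subgradient inequality give $C\subset K_n$. In particular $\langle t_n-y_n,y_n-p\rangle\ge0$. Since $\lambda_n\le\Lambda$ and $\kappa_n\to\infty$, Lemma 3.6 yields (R1).

Assume the hypotheses of (R2). Since $\|t_n-y_n\|\le\|t_n-p\|$, the sequences $\{y_n\}$ and $\{w_n\}$ are bounded. From $y_{n+1}\in T_n$ we get $\|t_n-y_{n+1}\|^2\ge\Psi_n+\|y_{n+1}-y_n\|^2$, and so
$$\|y_{n+1}-y_n\|^2\le\Psi_{n+1}-\Psi_n+M\Delta_n. \tag{3.15}$$
The new cut gives $c(y_n)_+\le\|w_n\|\|y_{n+1}-y_n\|$. Summing (3.15), we obtain $\sum_{J(n_i)}c(y_n)_+^2\le M$.

Let $j_i$ minimize $c(y_n)_+$ over $J_i'$. For large $i$, (3.2) gives
$$c(y_{j_i})_+\le Mm_{n_i}^{-1/2}\le m_{j_i}^{-1/3}.$$
Thus $e_{j_i}\to0$ by the choice of $\kappa_n$, and $d_C(y_{j_i})\to0$ by (E). Since $P_Ct_n\in T_n$, inequality (2.2) gives $y_{j_i}-P_Ct_{j_i}\to0$. This proves (R2), and Theorem 3.2 applies. □

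**Remark 3.8.** Condition (E) holds with $\omega(t)=t$ in each of the following cases.

- There is a point $o$, which need not be known, with $c(o)<0$. Indeed, convexity on the segment $[x,o]$ gives $d_C(x)\le c(x)_+\|x-o\|/|c(o)|$.
- The function $c$ is a maximum of finitely many continuous affine functions. This is Hoffman's bound.
- The function $c$ is $d_C$, whose value and subgradient cost one projection. So Theorem 3.7 covers every problem treated in [26].

The single choice $\omega(t)=1/\log(2+1/t)$ covers all Hölder bounds $d_C\le M_B\,c_+^{q_B}$ with $q_B>0$, without knowledge of the exponents. By the Łojasiewicz inequality, it covers every convex semialgebraic $c$ on $\mathbb R^d$, with no constraint qualification.

### 3.4. Third algorithm

Given $y$, a *separation oracle* either reports that $y\in C$, or returns a unit vector $w$ with $\langle w,x-y\rangle\le0$ for all $x\in C$. It gives no measure of the infeasibility of $y$. Put $\varepsilon_n=2^{-\lfloor\log_8m_n\rfloor}$, so that $\varepsilon_n\ge m_n^{-1/3}$ and $\varepsilon_n\downarrow0$.

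---

**Algorithm 3.** Take $K_1=\mathcal H$. Run the common scheme with the following Step 1. Compute $y_n=P_{K_n}t_n$ and call the oracle at $y_n$.

- If it reports $y_n\in C$, put $e_n=\sqrt{\varepsilon_n}\,\|t_n-y_n\|$ and $K_{n+1}=K_n$.
- If it returns $w_n$, put $e_n=\infty$ and $K_{n+1}=T_n\cap\{x:\langle w_n,x-y_n\rangle\le-\varepsilon_n\}$.

If $K_{n+1}$ is empty or $\varepsilon_{n+1}\ne\varepsilon_n$, reset $K_{n+1}=\mathcal H$.

---

**Theorem 3.9.** *Assume (C1)–(C5), and let $C$ have nonempty interior. Then the sequence $\{x_n\}$ generated by Algorithm 3 converges to $p$ in norm.*

*Proof.* Fix a ball $B(o,\varrho)\subset C$ with $\varrho>0$, and let $C^\varepsilon=\{x:B(x,\varepsilon)\subset C\}$. Choose $n_0$ with $\varepsilon_{n_0}\ne\varepsilon_{n_0-1}$ and $\varepsilon_{n_0}\le\varrho$. Then $K_{n_0}=\mathcal H$.

If $x\in C^{\varepsilon_n}$ and the oracle returns $w_n$, then $x+\varepsilon_nw_n\in C$, so $x$ satisfies the new cut. By induction,
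$$o\in C^{\varepsilon_n}\subset K_n\subset T_n,\quad\forall n\ge n_0,$$
and from $n_0$ on a reset occurs only when $\varepsilon_n$ changes.

For $x\in C$ and $n\ge n_0$, convexity gives $x+(\varepsilon_n/\varrho)(o-x)\in C^{\varepsilon_n}\subset T_n$. Hence
$$\langle t_n-y_n,x-y_n\rangle\le\frac{\varepsilon_n}{\varrho}\|t_n-y_n\|\,\|x-o\|. \tag{3.16}$$
If $e_n<\infty$, then $y_n\in C$ and $\langle Ay_n,y_n-p\rangle\ge0$. So (3.16) with $x=p$ proves (R1) as soon as $\sqrt{\varepsilon_n}\|p-o\|\le\varrho$.

Assume the hypotheses of (R2), and let $i$ be large. The sequence $\{y_n\}$ is bounded because $o\in K_n$ for $n\ge n_0$. By (3.2), at most one $n\in J(n_i)$ has $\varepsilon_{n+1}\ne\varepsilon_n$. At every other index $y_{n+1}\in T_n$, so (3.15) holds. Therefore
$$\sum_{J(n_i)}\|y_{n+1}-y_n\|^2\le M.$$
If the oracle returned a vector at every index of $J_i'$, then $\|y_{n+1}-y_n\|\ge\varepsilon_n$ at all but at most one of them. The sum would then be at least $(m_{n_i}/2-1)(2m_{n_i})^{-2/3}$, which tends to infinity.

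Hence, for large $i$, the oracle reports $y_{j_i}\in C$ at some $j_i\in J_i'$. Then $e_{j_i}\to0$, and (2.2) and (3.16) give $\|y_{j_i}-P_Ct_{j_i}\|^2\le M\varepsilon_{j_i}\to0$. This proves (R2), and Theorem 3.2 applies. □

## 4. Theoretical examples

The first example shows that one cannot simply replace $C$ by the current subgradient half-space.

**Example 4.1.** In $\mathbb R^2$, let $c(a,b)=|a|-b$ and $A\equiv(0,1)$. Slater's condition holds and $\mathrm{VI}(C,A)=\{0\}$. Consider the extragradient method with any fixed step $\lambda>0$, with both projections taken onto the subgradient half-space at the current iterate.

At $(\lambda/2,-\lambda/2)$ this half-space is $\{b\ge a\}$, and the next iterate is $(-\lambda/2,-\lambda/2)$. By symmetry, the method alternates between these two points forever.

In the next two results, a *deterministic method* chooses at each step a query point and an output $x_n$ as arbitrary functions of the earlier oracle answers. It may know $A$, $U$ and $G$ completely. We first show that the interior point in Theorem 3.9 cannot be omitted.

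**Proposition 4.2.** *Let $\mathcal H=\mathbb R^2$, $A=0$ and $U=G=I$. For every deterministic method there are a singleton $C$ and a separation oracle for $C$ such that the outputs do not converge to $p$.*

*Proof.* Maintain a nondegenerate compact interval. At a query $(a,b)$, shrink it to a nondegenerate compact interval that excludes $b$. Answer $(0,1)$ if the new interval lies below $b$, and $(0,-1)$ otherwise.

Let $t$ belong to all the intervals. All the answers are valid both for $C=\{(1,t)\}$ and for $C=\{(-1,t)\}$. The outputs cannot converge to both points. □

In finite dimensions, membership tests and known inner and outer balls suffice for approximate linear optimization [13]. In infinite dimensions, even exact values of $c$ cannot replace the projection. The proof uses the resisting oracle technique of Nemirovski and Yudin [23].

**Theorem 4.3.** *Let $\mathcal H$ be infinite-dimensional, let $A$ be a nonzero constant mapping, and let $U=G=I$. For every deterministic method that queries only values of $c$, there is a convex 12-Lipschitz function $c$ with $c(0)=-1$ and $C=\{c\le0\}\subset B(0,3)$ such that the outputs do not converge weakly to a point of $\mathrm{VI}(C,A)$.*

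*Proof.* Let $f''$ be the unit vector opposite to the value of $A$, and let $f'\perp f''$ be a unit vector. Write $x'=\langle x,f'\rangle$ and $x''=\langle x,f''\rangle$. Then $\mathrm{VI}(C,A)$ is the set of maximizers of $x''$ on $C$.

For orthonormal vectors $f_1,f_2,\dots$ orthogonal to $f'$ and $f''$, and for $k\in\{0,1,\dots,\infty\}$, define
$$h_k(x)=\frac{x'}5+\sum_{j=1}^k2^{-j}\min\big\{\langle x,f_j\rangle,\ 2^{-j}(2+(-1)^jx')\big\},$$
$$c_k(x)=\max\big\{x''-1-h_k(x),\ 12(|x'|-1),\ 12(\|x\|-3)\big\}.$$
The function $h_k$ is concave and $6/5$-Lipschitz, and $h_k(0)=0$. So each $c_k$ is convex and 12-Lipschitz, with $c_k(0)=-1$ and $C_k:=\{c_k\le0\}\subset B(0,3)$.

**Claim 1.** *If $x\perp f_j$ for all $j>k$, then $c_\infty(x)=c_k(x)$.*

If $|x'|\le2$, the terms with $j>k$ vanish. If $|x'|>2$, the first entry of either maximum is at most $3\|x\|\le\max\{12,12(\|x\|-3)\}$, so it does not affect the value.

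**Claim 2.** *For finite $k$, every $x\in\mathrm{VI}(C_k,A)$ has $x'=(-1)^k$.*

Since $\frac15+\sum_{j=1}^k(-\frac14)^j=\frac15(-\frac14)^k$, every $x\in C_k$ satisfies $|x'|\le1$ and
$$x''\le1+2\sum_{j=1}^k4^{-j}+\frac{x'}5\Big(-\frac14\Big)^k.$$
The right side is largest only at $x'=(-1)^k$, where its value lies in $(1,2)$. Consider the point of $\operatorname{span}\{f',f'',f_1,\dots,f_k\}$ with this $x'$, with $x''$ equal to this value, and with $\langle x,f_j\rangle=3\cdot2^{-j}$. Its squared norm is at most $8$, and it satisfies $x''=1+h_k(x)$. So it lies in $C_k$ and attains the bound, which proves the claim.

Suppose that the method succeeds for every function as in the statement. We choose the vectors $f_j$ inductively. Given $f_1,\dots,f_k$, run the method on $c_k$. By Claim 2, there is $N_k>k$ with $(-1)^kx_{N_k}'>1/2$. Choose a unit vector $f_{k+1}$ orthogonal to $f',f'',f_1,\dots,f_k$ and to the first $N_i$ queries of the run on $c_i$, for every $i\le k$.

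By Claim 1, the run on $c_\infty$ agrees with the run on $c_k$ through step $N_k$, for every $k$. Hence $\{x_n'\}$ does not converge for $c_\infty$, which is a contradiction. □

## 5. Conclusions

Strong convergence for (VI-VIFPP) does not require a projection onto the feasible set. Compared with [26], we obtained the following.

1. One linear minimization (for bounded $C$), one subgradient cut (under (E)), or one separation call (for $C$ with nonempty interior) suffices in each iteration. No further assumption is placed on $A$, $U$ or $G$.
2. With a fixed upper bound on the step sizes, the condition $\sum\xi_n<\infty$ is weakened to $\xi_n\to0$. Moreover, $\mu>0$ is arbitrary, and $\gamma_n$ may range over any compact subset of $(0,1-\rho)$.
3. With summable increments, Algorithm 1 has the residual rates of Theorem 3.5.
4. For deterministic methods, separation does not suffice without an interior point, and values of the constraint function do not suffice in infinite dimensions.

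We do not claim that the rates are optimal, and we have not tested the methods numerically.
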